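\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CP}{\mathrm{CP}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\NormDist}{\mathrm{N}}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{A short proof of coverage for intentionally biased estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of Kaplan and Liu's coverage theorem for the confidence interval that pairs a biased normal estimator with the standard error of an unbiased estimator having the same mean squared error.
Their argument rests on a numerical study of the coverage probability.
Ours differentiates it once and keeps three terms of a power series.
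This shows that bias strictly raises coverage at every confidence level from $2\Phi(\sqrt3)-1\approx91.67\%$ upward, and that this threshold is sharp.
At level $90\%$, integrating the same inequality shows that coverage always exceeds $89.995\%$.
Every step can be checked by hand, given three standard values of the normal distribution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We give a short analytic proof of the main result (Theorem~1) of \citet{KaplanLiu2025}.
That result concerns estimators that accept some bias in return for less variance, as smoothing and shrinkage do.
Start from the usual confidence interval (CI) around an unbiased normal estimator, and recenter it at a biased normal estimator with the same mean squared error (MSE).
The theorem says that the coverage probability (CP) strictly rises if the confidence level is $91.7\%$ or more.
At level $90\%$, it says that CP is still at least $90.00\%$ after rounding, and that CP climbs to $100\%$ as the bias approaches its maximum.

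Both claims are delicate.
The first compares two probabilities whose difference vanishes to fourth order at zero bias, so evaluating them on a grid does not settle it.
The second leaves a margin of only about $3\times10^{-6}$.

Our proof gets both from one inequality.
As a function of the squared ratio of bias to standard deviation, CP has a derivative equal to a positive weight times a difference of two hyperbolic terms.
When the ratio is at least one, this difference is plainly positive.
Otherwise, its series has only one negative term, so truncating the series gives a lower bound.
The bound is positive for critical values of at least $\sqrt3$, which proves the first claim.
Its integral proves the second.

The closest argument to ours is that of \citet{KaplanLiu2025}, whose CP formula is also our starting point.
We depart from them in three ways.
First, they obtain the theorem by studying that two-variable formula numerically, whereas we need no search over the bias or the confidence level.
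Second, we obtain the threshold in closed form, along with monotonicity in the bias.
Third, their extension to lower MSE (their Corollary~2) uses two lemmas, which we replace with an inclusion of intervals.

The constant $\sqrt3$ has appeared before.
\citet{ArmstrongEtAl2022} show that with the variance and the interval's length held fixed, non-coverage is concave in the squared normalized bias exactly when the critical value is at most $\sqrt3$.
They too differentiate in that variable and use a Taylor expansion, although here the variance falls as the bias grows.
In quality control, the bound $2\Phi(3C_{pm})-1$ on the yield of a normal process with capability index $C_{pm}>1/\sqrt3$ is attributed to \citet{Ruczinski1996}.
With critical value $3C_{pm}$, this is essentially the first claim above, so we claim no priority for the threshold.
That bound does not reach the $90\%$ level.
Still earlier, \citet{HansenEtAl1953} and \citet[Ch.~1]{Cochran1977} observed numerically that moderate bias barely changes error probabilities when MSE is fixed.%
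\footnote{The last three works are cited from memory. We could not consult them, and in particular could not compare our argument with Ruczinski's. No cited result is used in our proofs.}

Section~\ref{sec:setup} fixes the setting.
Section~\ref{sec:equal} contains the whole proof for equal MSE, and Section~\ref{sec:lower} extends it to lower MSE.

\paragraph{Notation and abbreviations}
We write $\NormDist(\mu,\sigma^2)$ for a normal law, and $\Phi$, $\phi$, and $z_p$ for the standard normal distribution function, density, and $p$-quantile.
We abbreviate confidence interval (CI), coverage probability (CP), and mean squared error (MSE).

\section{Setup}
\label{sec:setup}

The setting and notation follow \citet{KaplanLiu2025}.

\subsection{Estimators and distributions}

A scalar $\theta$ has an unbiased estimator and a possibly biased one,
\begin{equation}
\label{eqn:dists}
\hat\theta_1\sim\NormDist(\theta,s_1^2),
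\qquad
\hat\theta_2\sim\NormDist(\theta+b_2,s_2^2),
\end{equation}
with $s_1>0$ and $s_2\ge0$.
Their MSEs are $s_1^2$ and $b_2^2+s_2^2$, respectively.

\subsection{Confidence intervals}

Fix a confidence level $1-\alpha\in(0,1)$ and let $z\equiv z_{1-\alpha/2}$.
We compare two CIs of the same length,
\begin{equation}
\label{eqn:CI}
\CI_1\equiv\hat\theta_1\pm zs_1,
\qquad
\CI_2\equiv\hat\theta_2\pm zs_1 .
\end{equation}
To handle the particular levels $91.7\%$ and $90\%$, we use the standard values
\begin{equation}
\label{eqn:table}
\Phi(\sqrt3)=0.9583\ldots,
\qquad
z_{0.95}=1.6448\ldots,
\qquad
\phi(z_{0.95})=0.1031\ldots.
\end{equation}

\section{Coverage probability: equal MSE}
\label{sec:equal}

Throughout this section,
\begin{equation}
\label{eqn:equal}
b_2^2+s_2^2=s_1^2 .
\end{equation}
At the endpoint $s_2=0$, we have $\abs{\hat\theta_2-\theta}=s_1$, so $\CI_2$ has CP one if $z\ge1$.
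For $s_2>0$, let
\[
v\equiv\frac{b_2^2}{s_2^2}=\frac{b_2^2}{s_1^2-b_2^2},
\qquad
m\equiv\sqrt v,
\qquad
r\equiv z\sqrt{1+v},
\qquad
w\equiv mr .
\]
As $\abs{b_2}$ increases from $0$ to $s_1$, $v$ increases from $0$ to $\infty$.
In units of $s_2$, the absolute bias is $m$ and the half-length of $\CI_2$ is $r$.
Hence the CP of $\CI_2$ is
\begin{equation}
\label{eqn:CP}
\CP(v)\equiv\Phi(r+m)+\Phi(r-m)-1 ,
\end{equation}
a continuous function on $[0,\infty)$ with $\CP(0)=1-\alpha$.

Differentiate at $v>0$, using
\[
\phi(r\pm m)=\phi(z)\,e^{-(1+z^2)v/2}\,e^{\mp w},
\qquad
r'=\frac{z}{2\sqrt{1+v}},
\qquad
m'=\frac{1}{2\sqrt v}=\frac{1+v}{w}\,r' .
\]
The result is
\begin{equation}
\label{eqn:deriv}
\CP'(v)=z\phi(z)\,K(v)\,D(v),
\qquad
K(v)\equiv\frac{e^{-(1+z^2)v/2}}{\sqrt{1+v}}>0,
\end{equation}
where
\begin{equation}
\label{eqn:D}
D(v)\equiv\cosh(w)-\frac{1+v}{w}\sinh(w)
=\sum_{k=0}^{\infty}\frac{2k-v}{(2k+1)!}\,w^{2k},
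\qquad
w^2=z^2v(1+v).
\end{equation}

The closed form in \eqref{eqn:D} handles large bias.
If $v\ge1$ and $z^2\ge2$, then $z^2v\ge1+v$, so $w\ge1+v$ and
\begin{equation}
\label{eqn:large}
D(v)\ge\cosh(w)-\sinh(w)>0 .
\end{equation}
The series handles small bias.
If $0<v\le1$, then every term with $k\ge1$ is positive, so stopping at $k=2$ gives
\begin{align}
\notag
D(v)
&>-v+\frac{z^2v}{6}\overbrace{(2-v)(1+v)}^{=\,2+v(1-v)}
   +\frac{z^4v^2}{120}\overbrace{(4-v)(1+v)^2}^{=\,4+7v+v^2+v^2(1-v)}
\\
\label{eqn:small}
&\ge\Bigl(\frac{z^2}{3}-1\Bigr)v
 +v^2\underbrace{\Bigl[\frac{z^2}{6}(1-v)+\frac{z^4}{120}(4+7v+v^2)\Bigr]}_{\equiv B(v)\,>\,0}.
\end{align}
The threshold $z^2=3$ can now be read off from the first coefficient.

Theorem~\ref{res:equal} collects the consequences.
Its opening statement and parts (i) and (ii) contain all of Theorem~1 of \citet{KaplanLiu2025}, and part (iii) shows that the threshold cannot be lowered.

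\begin{theorem}
\label{res:equal}
Under \eqref{eqn:dists}, \eqref{eqn:CI}, and \eqref{eqn:equal}, $\CI_1$ has CP exactly $1-\alpha$, and the CP of $\CI_2$ behaves as follows.
\begin{enumerate}[(i)]
\item If $z\ge\sqrt3$, and in particular if $1-\alpha\ge0.917$, then it is strictly increasing in $\abs{b_2}$, so it exceeds $1-\alpha$ for every $b_2\ne0$.
\item If $1-\alpha=0.9$, then it exceeds $0.89995$ for every $b_2$, so it rounds to at least $90.00\%$.
It is strictly increasing in $\abs{b_2}$ for $\abs{b_2}\ge s_1/\sqrt8$, with limit $1$ as $\abs{b_2}\to s_1$.
\item If $z<\sqrt3$, then it is below $1-\alpha$ for all sufficiently small $\abs{b_2}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $(\hat\theta_1-\theta)/s_1\sim\NormDist(0,1)$, the CP of $\CI_1$ is $2\Phi(z)-1=1-\alpha$.
The endpoint $s_2=0$ was treated above, so let $s_2>0$.

(i) For $z^2\ge3$, \eqref{eqn:large} and \eqref{eqn:small} give $D(v)>0$, and thus $\CP'(v)>0$, for all $v>0$.
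This includes every $1-\alpha\ge0.917$ because $2\Phi(\sqrt3)-1<0.917$ by \eqref{eqn:table}.

(ii) Here $z^2>2.705$ and $z\phi(z)<0.17$ by \eqref{eqn:table}.
For $0<v\le1$, lowering $z^2$ to $2.7$ in $B(v)$ gives
\[
B(v)>0.45(1-v)+0.06075(4+7v+v^2)=0.69+0.00075\bigl[(2-9v)^2+3v\bigr]>0.69 .
\]
Also $1-z^2/3<0.0984<0.69/7$, so \eqref{eqn:small} yields
\begin{equation}
\label{eqn:ninety}
-D(v)<0.69\,v\,(1/7-v),
\qquad 0<v\le1 .
\end{equation}
By \eqref{eqn:large} and \eqref{eqn:ninety}, CP is strictly increasing for $v\ge1/7$, that is, for $\abs{b_2}\ge s_1/\sqrt8$.
Its limit is $1$ by \eqref{eqn:CP}, because $r\pm m\ge(z-1)\sqrt v\to\infty$.

It remains to bound the coverage lost on $[0,1/7]$.
The weight $K$ is convex because its logarithm is.
Further, $K(0)=1$ and $K(1/7)^2<\frac78e^{-1/2}<\frac78\cdot\frac58<(\frac34)^2$, so $K(v)\le1-7v/4$ on this interval.
By \eqref{eqn:deriv} and \eqref{eqn:ninety}, for $0\le v\le1/7$,
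\[
0.9-\CP(v)
\le(0.17)(0.69)\int_0^{1/7}\Bigl(1-\frac{7u}{4}\Bigr)\,u\,\Bigl(\frac17-u\Bigr)\,\mathrm{d}u
=\frac{0.1173}{2352}
<0.00005 .
\]

(iii) By \eqref{eqn:D}, $D(v)=(z^2/3-1)v+O(v^2)$ as $v\to0$, so $\CP'(v)<0$ for small $v>0$.
\end{proof}

\section{Coverage probability: lower MSE}
\label{sec:lower}

If $\hat\theta_2$ has the smaller MSE, then $\CI_2$ is wider than Theorem~\ref{res:equal} requires, so the coverage guarantees carry over.

\begin{corollary}
\label{res:lower}
Assume \eqref{eqn:dists}, \eqref{eqn:CI}, and $b_2^2+s_2^2\le s_1^2$.
If $z\ge\sqrt3$ and $b_2\ne0$, then the CP of $\CI_2$ exceeds $1-\alpha$.
If $1-\alpha=0.9$, then it exceeds $0.89995$ and tends to $1$ as $\abs{b_2}\to s_1$.
\end{corollary}

\begin{proof}
If $s_2=0$, then CP is one because $\abs{b_2}\le s_1<zs_1$.
Otherwise, $\CI_2$ contains the interval $\hat\theta_2\pm z\sqrt{b_2^2+s_2^2}$, which covers $\theta$ with probability $\CP(b_2^2/s_2^2)$.
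Apply Theorem~\ref{res:equal} to that interval, noting that $b_2^2/s_2^2\ge b_2^2/(s_1^2-b_2^2)\to\infty$ as $\abs{b_2}\to s_1$.
\end{proof}

\section{Conclusion}

The coverage theorem of \citet{KaplanLiu2025} follows from one derivative and three terms of a series.
In their normal model, recentering at an estimator with no larger MSE preserves nominal coverage for every admissible bias exactly when the critical value is at least $\sqrt3$.
At the $90\%$ level, the loss is provably below $5\times10^{-5}$.
This is the precision their theorem asserts, and it is close to the worst-case loss of $4.7\times10^{-5}$ that they computed.

A natural next step is the vector-valued problem that they raise.
With spherical covariance, the hyperbolic functions in \eqref{eqn:D} become modified Bessel functions, whose series may allow a similar truncation.

\end{document}
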